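\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\hel}{hel}

\title{Temporal Hierarchical Clustering with a Guarantee for Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study dendrograms of moving data which change slowly and also provide a good $k$-center clustering for every $k$. The input is a sequence of unlabeled point sets in a metric space, with successive sets within Hausdorff distance $\delta$. The leaves of the dendrograms are labels that follow the points, and a point may carry several labels. For any $\eps\in(0,1]$ we compute, in expected polynomial time, one sequence of dendrograms whose merge heights change by $O(\delta/\eps)$ per step. Whenever $k$ centers of speed $\delta$ can cover the data within radius $r$, cutting any of these dendrograms at height $O(r/\eps)$ gives $O\big((k\log^2 (2k))^{1+\eps}\big)$ clusters of diameter $O(r/\eps)$.

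This trade-off is optimal up to a constant factor in $\eps$. If merge heights bound cluster diameters and change by at most $\beta\delta$ per step, then $\Omega(k^{1+c/\beta})$ clusters can be necessary, for an absolute constant $c>0$. This holds in the Euclidean plane, whatever factor is lost in the radius. In general metric spaces, a cut at height $\alpha r$ can also be forced to have $\Omega(k^{1+c/\alpha}/(\alpha^2\beta))$ clusters.
\end{abstract}

\section{Introduction}

A dendrogram lets its user choose the number of clusters after the computation is over. For static data this freedom is cheap. Every finite metric space has a single hierarchy which approximates the optimal $k$-center radius within a factor of $8$ for all $k$~\cite{CCFM,DL}.

For data that change over time, Dey, Rossi, and Sidiropoulos introduced two problems. In \emph{temporal clustering}~\cite{DRS1} one fixes $k$ and covers the data with $k$ slowly moving balls. In \emph{temporal hierarchical clustering}~\cite{DRS2}, proposed in order to remove the choice of $k$, one asks for dendrograms whose merge heights change slowly. The algorithms for the second problem fit an ultrametric to each point set in the $\ell^\infty$ norm, and the stable one is single linkage. Such a fit does not ensure that any cut is a good clustering. On equally spaced points of a line, every cut of the single linkage dendrogram consists of singletons or of one cluster.

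We ask whether one slowly changing hierarchy can compete with the best temporal clustering for all $k$ at once. We show that it can, and we determine the price. If the radius, and the speed of the merge heights, may each exceed the benchmark by a factor of $\alpha$, then for large constant $\alpha$ the number of clusters required is $k^{1+\Theta(1/\alpha)}$.

Several earlier works obtain one of the two properties. Approximate $k$-centers for all $k$ can be maintained under motion~\cite{GGN}, and under insertions and deletions~\cite{SS}, but those hierarchies change by jumps. Single linkage is stable~\cite{CM}, with the defect just described. For one fixed $k$, the movement of the centers is studied in~\cite{DLR,DRS1,HKMVW}, and Har-Peled~\cite{HP} shows that $k^{p+1}$ static clusters suffice when the motion is polynomial of degree $p$. We know of no earlier result that bounds the motion of the merge heights and gives a comparable guarantee for all cuts.

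\subsection*{Problem formulation}

We use the framework of~\cite{DRS1,DRS2}. A \emph{temporal-sampling} $P=\{P_i\}_{i=1}^t$ is a sequence of finite non-empty subsets, called \emph{levels}, of a metric space with distance $d$. Its size is $n=\sum_i|P_i|$, and its \emph{spread} is the ratio of its largest distance to its smallest positive one. A \emph{trajectory} $a$ selects a point $a(i)\in P_i$ in each level. Its \emph{displacement} is $\max_i d(a(i),a(i+1))$. A \emph{temporal $(k,r,\delta)$-clustering} is a set of at most $k$ trajectories of displacement at most $\delta$ such that the balls of radius $r$ about them cover every level. Throughout, $\delta>0$, balls are closed, and $\log$ has base $2$.

\paragraph*{Labels.} A \emph{$\delta$-labeling} is a finite family $\Lambda$ of trajectories of displacement at most $\delta$, called \emph{labels}, which visit every point of every level. This is the same thing as a sequence of $\delta$-contiguous labelings in~\cite{DRS2}. It is shown there that one exists whenever successive levels are within Hausdorff distance $\delta$, and that one with at most $n$ labels can then be found in $O(n^3)$ time.

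\paragraph*{Hierarchies.} A dendrogram on $\Lambda$ is a pseudo-ultrametric $\mu$. Its \emph{clusters at height $h$} are the classes of the equivalence relation $\mu(a,b)\le h$.

\begin{definition}\label{def}
A \emph{$(\delta,\rho)$-hierarchy} of $P$ is a $\delta$-labeling $\Lambda$ together with pseudo-ultrametrics $\mu_1,\dots,\mu_t$ on $\Lambda$ such that for all labels $a,b$,
\begin{enumerate}
\item $\mu_i(a,b)\ge d(a(i),b(i))$ for $i\in[t]$, and
\item $|\mu_i(a,b)-\mu_{i+1}(a,b)|\le\rho$ for $i\in[t-1]$.
\end{enumerate}
We write $N_i(h)$ for the number of clusters of $\mu_i$ at height $h$.
\end{definition}

The first condition says that clusters at height $h$ have diameter at most $h$. The second is the merge distortion bound of~\cite{DRS2}. In place of the $\ell^\infty$ fit, our objective is to make $N_i(\alpha r)$ close to $k$ whenever a temporal $(k,r,\delta)$-clustering exists.

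Labels at the same point must be allowed to lie in different clusters. To see this, take the three levels $\{j+(-1)^j\tau: j\in[\ell]\}$, for $\tau=-\frac12,0,\frac12$, and let $\delta=\frac12$. Labels at consecutive points of the middle level meet in one of the other two levels. If meeting forced merge height $0$, the middle dendrogram would have height at most $\rho$, and so $\rho\ge\ell-1$.

\paragraph*{Overview.} Section~\ref{sec:tools} prepares two tools. In Section~\ref{sec:off} we compute a $(\delta,O(\delta/\eps))$-hierarchy with $N_i(O(r/\eps))\le(2k\log^2(8k))^{1+\eps}$ for all $i$ and all feasible pairs $(k,r)$. In normed spaces of fixed dimension the loss in the radius can be removed. Section~\ref{sec:on} gives an online version for labeled input, with a guarantee in expectation. In Section~\ref{sec:plane} we show that the dependence on the distortion is optimal already in the plane, and in Section~\ref{sec:rad} that the dependence on the radius is optimal in general metric spaces. Both lower bounds are unconditional. Section~\ref{sec:stab} explains why no continuous rule that treats each level separately can replace our algorithm.

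\section{Guides and Partitions}\label{sec:tools}

Fix a $\delta$-labeling $\Lambda$. Embed the points of $P$ isometrically in $\ell_\infty^n$. Extend each label to all real times, linearly between levels and as a constant outside $[1,t]$. A \emph{guide} is any $3\delta$-Lipschitz curve in this space. In particular, labels are guides. Other guides steer the construction but do not appear in the output.

The first lemma adapts the net and flow argument of~\cite{DRS1}. We skip levels in order to keep the speed at $O(\delta)$.

\begin{lemma}\label{lem:guide}
Given $r\ge0$, one can compute in polynomial time a set $G(r)$ of guides such that in every level each label is within $6r$ of some guide. If $P$ admits a temporal $(k,r,\delta)$-clustering, then $|G(r)|\le k$.
\end{lemma}

\begin{proof}
Let $\sigma=\max\{1,\lceil r/\delta\rceil\}$. For each level $i\equiv1\pmod\sigma$ choose a maximal set $Y_i\subseteq P_i$ with pairwise distances greater than $2r$. For $x\in Y_i$ and $y\in Y_j$, put $(x,i)\prec(y,j)$ if $i<j$ and $d(x,y)\le3\delta(j-i)$. This is a partial order. Find a minimum partition into chains by bipartite matching. Interpolate each chain linearly, and extend it by constants, to obtain a guide.

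A trajectory of a temporal $(k,r,\delta)$-clustering covers at most one point of each $Y_i$. If it covers $x\in Y_i$ and $y\in Y_j$ with $i<j$, then $d(x,y)\le2r+\delta(j-i)\le3\delta(j-i)$. So $k$ chains suffice.

Now let $a$ be a label, $i$ a level, and $i'\le i$ the last sampled level. Then $\delta(i-i')\le r$. Some guide $g$ has $d(a(i'),g(i'))\le2r$, and hence $d(a(i),g(i))\le r+2r+3r$.
\end{proof}

The second lemma repeats the random partition of Calinescu, Karloff, and Rabani~\cite{CKR} until every point is padded. The padding estimate in its proof is that of Mendel and Naor~\cite{MN}, who strengthened the local growth bound of~\cite{FRT}. What we need from it is the expected number of pieces into which a small ball is cut.

\begin{lemma}\label{lem:part}
Let $\Gamma$ be a finite pseudometric space with positive weights $\nu$ of total at most $1$. Let $s>0$ and let $m\ge1$ be an integer. There is a random partition of $\Gamma$ into blocks of diameter at most $16ms$ such that, for each $x\in\Gamma$, the number $M(x)$ of blocks meeting $\ball(x,s)$ satisfies
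\[
\E\,M(x)\le\left(\frac{\nu(\ball(x,8ms))}{\nu(\ball(x,4ms))}\right)^{1/m}.
\]
It can be sampled in expected time polynomial in $m$ and $1/\min_x\nu(x)$.
\end{lemma}

\begin{proof}
We proceed in independent rounds. In each round choose $l\in[m]$ uniformly, put $R=4(m+l)s-s$, and order all of $\Gamma$ by sampling without replacement in proportion to $\nu$. For each unassigned $y$, let $z(y)$ be the first point of $\ball(y,R)$. Assign $y$ to $z(y)$ if $d(y,z(y))\le R-2s$. A block consists of the points assigned to one center in one round, so its diameter is at most $2R\le16ms$.

Suppose that $y,y'\in\ball(x,s)$ are assigned in the same round. Then both $z(y)$ and $z(y')$ lie in $\ball(y,R)\cap\ball(y',R)$, so they are equal. Thus each round contributes at most one to $M(x)$.

If the first point of $\ball(x,R+s)$ lies in $\ball(x,R-3s)$, then all remaining points of $\ball(x,s)$ are assigned. By the inequality of arithmetic and geometric means, this has probability
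\[
\frac1m\sum_{l=1}^m\frac{\nu(\ball(x,4(m+l-1)s))}{\nu(\ball(x,4(m+l)s))}
\ge\left(\frac{\nu(\ball(x,4ms))}{\nu(\ball(x,8ms))}\right)^{1/m}.
\]
The index of the first such round is geometric and is at least $M(x)$. This gives the bound. It also shows that the expected number of rounds is at most $\sum_x1/\nu(x)$.
\end{proof}

\section{Offline Version}\label{sec:off}

At each scale we use a partition for a limited time, and we raise its successor before lowering it. A cut of the dendrogram is then a common refinement of two partitions from each larger scale. The difficulty is to keep this refinement small in every level, since neither the number of scales nor the number of levels is bounded in terms of $k$.

\paragraph*{Slots and cells.} Rescale distances so that $\delta=1/3$. All guides are then $1$-Lipschitz. Put $m=\lceil8/\eps\rceil$, $w_j=4^j$, and $D_j=84mw_j$. We use the integer scales $j_0\le j\le j_1$, where $D_{j_0}$ is less than the smallest positive distance of $P$ and $D_{j_1+1}$ is at least the largest.

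A \emph{slot} of scale $j$ is an interval $[lw_j,(l+1)w_j)$, with $l\in\mathbb Z$, which contains an element of $[t]$. A slot $I$ lies in a unique slot $I^+$ of scale $j+1$. A \emph{cell} of scale $j$ is an interval $c=[lw_j,(l+2)w_j)$ which contains a slot of scale $j$. Within one scale, each slot lies in two cells and each cell contains at most two slots. The \emph{profile} of $c$ is
\[
f_c(\tau)=672m\cdot\max\{0,\;w_j-|\tau-(l+1)w_j|\}.
\]

Let $\Gamma\supseteq\Lambda$ be a family of guides with positive weights $\nu$ of total at most $1$. A cell $c$ of scale $j$ will receive a partition $\Pi_c$ of $\Gamma$ from Lemma~\ref{lem:part}, applied with $s=5w_j$ to the positions at the left endpoint of $c$. We write $M_c(g)$ for the resulting multiplicities, and define on $\Lambda$
\begin{equation}\label{eq:mu}
\mu_i(a,b)=\max\big(\{0\}\cup\{f_c(i):\Pi_c\text{ separates }a\text{ and }b\}\big).
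\end{equation}
For a slot $I$ of scale $j$, with left endpoint $\tau_I$ and cells $c,c'$, let
\[
W_I(g)=W_{I^+}(g)M_c(g)M_{c'}(g),\qquad
V_I(g)=\nu\{g': d(g(\tau_I),g'(\tau_I))\le16mw_j\},
\]
and $\gamma_I(g)=V_{I^+}(g)/V_I(g)$. At scale $j_1+1$ we put $W_I=1$ and define $V_I$ in the same way.

\paragraph*{Algorithm.}
\begin{description}
\item[Step 1: Find guides.] Let $Q=\lceil\log|\Lambda|\rceil$. For $0\le q<Q$, let $r_q$ be the smallest distance in $P$, zero included, with $|G(r_q)|\le2^q$, and put $G_q=G(r_q)$. Put $G_Q=\Lambda$ and $r_Q=0$. Let $\Gamma$ be the disjoint union of these sets. Give each guide of $G_q$ the weight $\nu_q=2^{-q}/((q+1)(q+2))$.

\item[Step 2: Partition the cells.] Each slot $I$ keeps a value $u_I(g)$ for every guide. At scale $j_1+1$ put $u_I=\nu V_I^{8/m}$. For $j=j_1,\dots,j_0$, initialize $u_I=u_{I^+}$ for all slots of scale $j$, and treat the cells of that scale in any order. For a cell $c$, sample $\Pi_c$ repeatedly until every slot $I$ of $c$ satisfies
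\begin{equation}\label{eq:test}
\sum_g u_I(g)M_c(g)\gamma_I(g)^{-4/m}\le\sum_g u_I(g).
\end{equation}
Then replace $u_I$ by $u_IM_c\gamma_I^{-4/m}$ for these slots.

\item[Step 3: Output.] Return the functions $\mu_i$ of~\eqref{eq:mu}.
\end{description}

\paragraph*{Analysis.} The first lemma holds for every outcome of the sampling.

\begin{lemma}\label{lem:valid}
Formula~\eqref{eq:mu} defines a $(\delta,2016m\delta)$-hierarchy. Suppose that in level $i$ every label is within $r'$ of a guide in $G\subseteq\Gamma$. Let $j$ be the smallest scale with $w_j>r'$, or $j_1+1$ if there is none, and let $I$ be the slot of scale $j$ containing $i$. Then
\[
N_i(672mr')\le\sum_{g\in G}W_I(g).
\]
\end{lemma}

\begin{proof}
A maximum of pseudo-ultrametrics is a pseudo-ultrametric. Each profile has Lipschitz constant $672m=2016m\delta$, which gives the second condition of Definition~\ref{def}.

During a cell of scale $j'$, the distance between two guides changes by at most $4w_{j'}$. Its blocks therefore have diameter at most $80mw_{j'}+4w_{j'}\le D_{j'}$ throughout the cell. If $d(a(i),b(i))>0$, choose the scale $j'$ with $D_{j'}<d(a(i),b(i))\le D_{j'+1}$. Some cell $c$ of this scale has $f_c(i)\ge336mw_{j'}=D_{j'+1}$, and $\Pi_c$ separates $a$ from $b$. This gives the first condition.

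Labels in different clusters at height $672mr'$ are separated by a cell with $f_c(i)>672mr'$. Such a cell contains $i$ and has a scale $j'$ with $w_{j'}>r'$. So it is a cell of $I$ or of an ancestor of $I$. The labels within $r'$ of $g$ at time $i$ are within $5w_{j'}$ of $g$ at the left endpoint of $c$, and hence meet at most $M_c(g)$ blocks. Multiplying over the cells shows that they meet at most $W_I(g)$ clusters.
\end{proof}

\begin{lemma}\label{lem:test}
Let $c$ be a cell of a slot $I$. Then $\gamma_I(g)\ge1$, and a fresh sample of $\Pi_c$ has $\E\,M_c(g)\le\gamma_I(g)^{1/m}$. Each sample in Step~2 is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
The left endpoint of $c$ is within $w_j$ of $\tau_I$ and within $3w_j$ of $\tau_{I^+}$. Since $16m+2\le20m$ and $40m+6\le64m$, the balls at that time satisfy
\[
V_I(g)\le\nu(\ball(g,20mw_j))\le\nu(\ball(g,40mw_j))\le V_{I^+}(g).
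\]
Together with Lemma~\ref{lem:part}, this proves the first two claims.

Put $v=u_I\gamma_I^{-4/m}$. The variable $\sum_g v(g)(M_c(g)-1)$ is non-negative. By Markov's inequality, with probability at least $3/4$ it is at most
\[
4\sum_g v(g)\big(\gamma_I(g)^{1/m}-1\big)\le\sum_g v(g)\big(\gamma_I(g)^{4/m}-1\big)=\sum_g u_I(g)-\sum_g v(g).
\]
Here we used $4(z-1)\le z^4-1$ for $z\ge1$. In that event~\eqref{eq:test} holds for $I$. A union bound over the slots of $c$ completes the proof.
\end{proof}

We can now prove the main upper bound. Running times count real arithmetic, including roots and rounding, at unit cost.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\eps\in(0,1]$, and let $P$ be a temporal-sampling whose successive levels are within Hausdorff distance $\delta$. In expected time polynomial in $n$, $1/\eps$, and the logarithm of the spread, one can compute a $(\delta,C\delta/\eps)$-hierarchy such that
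\[
N_i(Cr/\eps)\le\big(2k\log^2(8k)\big)^{1+\eps}
\]
for all $i\in[t]$ and all $k,r$ for which $P$ admits a temporal $(k,r,\delta)$-clustering. The output satisfies these bounds with certainty.
\end{theorem}

\begin{proof}
Compute a $\delta$-labeling with at most $n$ labels as in~\cite{DRS2}, and run the algorithm. Each $r_q$ exists, because a single label is a temporal clustering with radius at most the diameter of $P$. The weights sum to at most $1$ and are at least $1/\mathrm{poly}(n)$. There are at most $2t$ cells per scale. The running time thus follows from Lemmas~\ref{lem:guide}, \ref{lem:part}, and~\ref{lem:test}.

By induction on decreasing scale, the final value of $u_I$ is $\nu W_IV_I^{8/m}$. Its sum is at most $1$ at scale $j_1+1$, and by~\eqref{eq:test} the sum never increases. Since $V_I(g)\ge\nu(g)$ and $8/m\le\eps$, every slot satisfies
\begin{equation}\label{eq:inv}
\sum_{g\in\Gamma}\nu(g)^{1+\eps}\,W_I(g)\le1.
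\end{equation}

Given a temporal $(k,r,\delta)$-clustering, let $q=\min\{\lceil\log k\rceil,Q\}$. The smallest radius with which its trajectories cover $P$ is a distance in $P$, so Lemma~\ref{lem:guide} gives $r_q\le r$. Apply Lemma~\ref{lem:valid} to $G_q$ with $r'=6r$, and then use~\eqref{eq:inv}. We obtain
\[
N_i(4032mr)\le\nu_q^{-(1+\eps)}\le\big(2k\log^2(8k)\big)^{1+\eps}.
\]
As $m\le9/\eps$, the theorem follows.
\end{proof}

The logarithms come only from sharing the weight among the sets $G_q$. If one value of $k$ is named in advance, we may halve all weights and add $2^{-q-1}$ to each weight in the corresponding $G_q$. The bound for that $k$ becomes $(4k)^{1+\eps}$. With $\eps=1/\log(4k)$ this gives $8k$ clusters, at the cost of a factor $O(\log(2k))$ in the radius and in the distortion.

\begin{corollary}\label{cor:dim}
Let $P$ be as in Theorem~\ref{thm:main} and lie in a normed space of fixed dimension $D$. Then $P$ has a $(\delta,C\delta/\eps)$-hierarchy with $N_i(r)=O\big((\eps^{-D}k\log^2(8k))^{1+\eps}\big)$ for the same $i$, $k$, and $r$.
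\end{corollary}

\begin{proof}
Interpolate in the given space in place of $\ell^n_\infty$. A ball of radius $6r_q$ is covered by $O(m^D)$ balls of radius $r_q/(672m)$. For $q<Q$, replace each guide of $G_q$ by the corresponding translates, which share its weight equally. Now apply Lemma~\ref{lem:valid} with $r'=r/(672m)$, and use~\eqref{eq:inv}.
\end{proof}

\section{Online Version}\label{sec:on}

The guides of Step~1 depend on future levels. If the input comes with labels, we can use the labels alone. The bound then depends on their number, but it competes with the static optimum of each level.

\begin{theorem}\label{thm:online}
Let $\eps\in(0,1]$, and let $\Lambda$ be a $\delta$-labeling which is fixed in advance and revealed one level at a time. Suppose that $\delta$, and upper and lower bounds on the positive distances, are known. A randomized online algorithm produces a $(\delta,C\delta/\eps)$-hierarchy on $\Lambda$ such that $\E\,N_i(Cr/\eps)\le k|\Lambda|^{\eps}$ whenever $P_i$ is covered by $k$ balls of radius $r$.
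\end{theorem}

\begin{proof}
Take $\Gamma=\Lambda$ with uniform weights, and sample every cell once, independently. A cell with $f_c(i)>0$ begins before time $i$, so~\eqref{eq:mu} can be evaluated online. By Lemma~\ref{lem:test} and independence,
\[
\E\,W_I(g)\le\prod_{I'\supseteq I}\gamma_{I'}(g)^{2/m}\le V_I(g)^{-2/m}\le|\Lambda|^\eps,
\]
where the product runs over slots of scale at most $j_1$. Some $k$ labels cover level $i$ within radius $2r$, and Lemma~\ref{lem:valid} applies to them.
\end{proof}

Against this benchmark, a power of $|\Lambda|$ is needed even offline. We use a theorem of Erd\H{o}s and Sachs~\cite{ES}: for all integers $\Delta,g\ge3$ there is a connected $\Delta$-regular graph with girth at least $g$ and at most $\Delta^g$ vertices.

\begin{proposition}
For integers $\beta\ge1$ and $\Delta\ge3$ there are $k$ and a $1$-labeling $\Lambda$ of two levels, each of at most $k$ points, such that $|\Lambda|\le\Delta^{2\beta+5}$ and every $(1,\beta)$-hierarchy on $\Lambda$ has $N_1(0)+N_2(0)>k\Delta/2$.
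\end{proposition}

\begin{proof}
Take such a graph with $g=2\beta+4$, and let $k$ be its number of vertices. Orient the edges, and let one label move from the tail to the head of each edge. Form a bipartite multigraph whose vertices are the clusters of the two levels at height $0$ and whose edges are the labels. Two labels in one component have $\mu_1\le\beta$. Hence the graph edges of one component lie in a ball of radius $\beta+1$, which contains no cycle. A cycle of the multigraph would give a closed trail in this ball. So the multigraph is a forest, and it has more vertices than edges.
\end{proof}

\section{Lower Bound on the Distortion}\label{sec:plane}

In this section we show that the exponent in Theorem~\ref{thm:main} and Corollary~\ref{cor:dim} has the right dependence on the distortion. The hierarchy may choose its own labels, and may give them a larger displacement.

\begin{theorem}\label{thm:plane}
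There is an absolute constant $c>0$ with the following property. For all $\alpha,\beta\ge1$ and every $k=6\cdot4^L$ with $L\ge1$ an integer, there are $r,\delta>0$ and a temporal-sampling of the Euclidean plane which admits a temporal $(k,r,\delta)$-clustering, and in which every $(\beta\delta,\beta\delta)$-hierarchy has
\[
\max_iN_i(\alpha r)\ge c\,k^{1+c/\beta}.
\]
\end{theorem}

The idea is as follows. If points move at unit speed, a split at height $h$ persists for a time of order $h/\beta$. During that time the points near the boundary mix, so about a $1/\beta$ fraction of the locations comes to hold points from both sides. We show that this loss is paid again at each of $L$ scales. The obstacle is that clusters need not be intervals. They may interpenetrate, and they may be chosen with knowledge of the future motion. We account for both possibilities with entropy, measured in nats.

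\paragraph*{Construction.} Take the complete binary tree of depth $L$. Each node $v$ of depth $j$ receives a random position $X_v\in\mathbb Z/(2\cdot4^j)$. The position of the root is uniform. For a child $u$ of $v$ we put
\[
X_u=4X_v+\xi_u,
\]
where the $\xi_u$ are uniform on $\{0,\dots,7\}$ and all choices are independent. Every $X_v$ is uniform, and $(X_v,X_u)$ determines $\xi_u$.

Put $Z=2\cdot4^L$ and $a_j=4^{L-j}$. If $z$ is a leaf below a node $v$ of depth $j$, then
\begin{equation}\label{eq:drift}
X_z-a_jX_v\in[0,3a_j)\pmod Z.
\end{equation}
Assign integer times to the leaves from left to right. Leave a gap of $3a_j$ between consecutive leaves whose lowest common ancestor has depth $j$. By induction, the leaves below a node of depth $j$ span a time of at most $6a_j$.

We place particles on a circle of circumference $Z$. For every outcome of the random choices there is one particle, which is at position $X_z$ at the time of each leaf $z$. In each unit of time it either rests or moves at unit speed to an adjacent integer position. This is possible by~\eqref{eq:drift}. We add $k=3Z$ further particles. One rests at each integer position, and two shuttle in opposite phase along each unit arc. At all times, every particle shares its position with an added one.

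Let $r=1/(10\alpha)$. Move each particle radially inward by at most $r$, so that each runs on its own circle. Sample time in steps of length $\delta$, where $1/\delta$ is an integer and $\beta\delta$ is less than every difference between two radii. The added particles form a temporal $(k,r,\delta)$-clustering. Particles at integer positions with cyclic distance $y\ge1$ have Euclidean distance at least $2y/\pi-2r\ge y/3$.

\paragraph*{Analysis.} Fix a $(\beta\delta,\beta\delta)$-hierarchy. Every label follows a single particle, and we keep one label for each particle. Merge heights change by at most $\beta$ per unit of time.

For a node $v$ of depth $j$, let $C_v$ be the cluster of the random particle at height $8\beta a_j$, at the time of the first leaf below $v$. If $u$ is a child of $v$, then $C_u\subseteq C_v$, since $8\beta a_{j+1}+6\beta a_j=8\beta a_j$. So $C_u$ determines $C_v$. Two particles with the same $C_v$ are at cyclic distance at most $24\beta a_j$ at that time. By~\eqref{eq:drift},
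\begin{equation}\label{eq:diam}
\text{particles with the same $C_v$ have values of $X_v$ at cyclic distance at most $27\beta$.}
\end{equation}

Let $F_v=H(C_v\mid X_v)$. For a child $u$ of $v$ define
\[
A_u=I(C_v;X_u\mid X_v),\qquad B_u=I(C_v;X_v\mid X_u),\qquad S_u=H(C_u\mid C_v,X_u),
\]
and $K_u=A_u+B_u+S_u$. A subscript $j$ denotes the average over the nodes of depth $j$. The term $A_u$ measures what a cluster knows about the finer motion, and it lowers $F_u$. The next lemma shows that such knowledge does not pay for itself, because it must be acquired for both children.

\begin{lemma}\label{lem:account}
$\sum_{j=1}^LK_j\le3F_L$.
\end{lemma}

\begin{proof}
Write $A,B,S$ for the sums of $A_j,B_j,S_j$ over $j\in[L]$. The chain rule gives $F_u=S_u+H(C_v\mid X_u)=S_u+F_v-A_u+B_u$. Therefore
\begin{equation}\label{eq:F}
F_L=F_0+S+B-A.
\end{equation}
Let $\Xi_v$ list the variables $\xi$ of the proper descendants of $v$, and let $U_v=I(C_v;\Xi_v\mid X_v)$. For a child $u$ of $v$ let $J_u=I(C_v;\Xi_u\mid X_v,X_u)$. The pairs $(\xi_u,\Xi_u)$ of the two children are independent given $X_v$. Hence
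\[
U_v\ge\sum_u I(C_v;\xi_u,\Xi_u\mid X_v)=\sum_u(A_u+J_u).
\]
Since $\Xi_u$ is independent of $(X_v,X_u)$, we also have
\[
U_u\le S_u+I(C_v;\Xi_u\mid X_u)\le S_u+I(C_v,X_v;\Xi_u\mid X_u)=S_u+J_u.
\]
Thus $U_{j-1}\ge2A_j+2J_j\ge2A_j+U_j-S_j$. Summing over $j$, and using $U_L=0$ and $U_0\le F_0$, gives $2A\le F_0+S$. By~\eqref{eq:F}, $F_L\ge\frac12(F_0+S)+B$. So $A+B+S\le\frac32(F_0+S)+B\le3F_L$.
\end{proof}

It remains to show that $K_j$ is $\Omega(1/\beta)$ on average. A comparison within one scale gives only $\Omega(1/\beta^2)$, because a cluster can fade out gradually. The same effect underlies Raz's example for parallel repetition~\cite{Raz}. We therefore follow the clusters through $O(\log(2\beta))$ consecutive scales.

Let $p_v^x$ be the law of $C_v$ given $X_v=x$. Define the \emph{overlap}
\[
\omega_v(\ell)=\E_x\sum_{C}\ \min_{0\le i\le\ell}p_v^{x+i}(C),
\]
where $x$ is uniform and $C$ runs over the values of $C_v$.

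\begin{lemma}\label{lem:overlap}
For $0\le j<L$ we have $\omega_j(1)\ge1-\sqrt{8K_{j+1}}$. For $1\le j<L$ and every integer $\ell\ge1$,
\[
\omega_j(4\ell)\ge\omega_{j-1}(\ell)-9\sqrt{\ell K_j}-10\ell K_j-80\ell K_{j+1}.
\]
\end{lemma}

\begin{proof}
Write $\hel(p,p')=\sum_C\big(\sqrt{p(C)}-\sqrt{p'(C)}\big)^2$. We use three standard facts. The square root of $\hel$ is a metric, this metric bounds total variation distance, and $\hel$ is at most the Kullback--Leibler divergence.

For a child $u$ of $v$, let $q_u^y$ be the law of $C_v$ given $X_u=y$. Comparing with the law of $C_v$ given both positions yields
\[
\E\,\hel\big(p_v^{X_v},q_u^{X_u}\big)\le2A_u+2B_u\le2K_u.
\]
Given $X_u=y$, the position $X_v$ is $\lfloor y/4\rfloor$ or $\lfloor y/4\rfloor-1$, each with probability $1/2$. So the two corresponding averages of $\hel$ have sum at most $4K_u$. Consequently
\begin{equation}\label{eq:hel}
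\E_y\hel\big(p_v^{\lfloor y/4\rfloor},q_u^y\big)\le4K_u,
\qquad
\E_x\hel\big(p_v^x,p_v^{x+1}\big)\le8K_u.
\end{equation}
The quantity $1-\omega_v(1)$ is the mean total variation distance between $p_v^x$ and $p_v^{x+1}$. The first claim follows from~\eqref{eq:hel} and Jensen's inequality.

For the second claim let $u$ have depth $j$ and parent $v$. Choose $y_0$ uniformly, and let $y$ run over $y_0,\dots,y_0+4\ell$. There are at most $5\ell$ such indices. The value $\lfloor y/4\rfloor$ runs over $x_0,\dots,x_0+\ell$, where $x_0=\lfloor y_0/4\rfloor$ is uniform. For each value $C$ of $C_v$ put
\[
m(C)=\min_y p_v^{\lfloor y/4\rfloor}(C),\quad
m'(C)=\min_y q_u^y(C),\quad
e(C)^2=\sum_y\Big(\sqrt{p_v^{\lfloor y/4\rfloor}(C)}-\sqrt{q_u^y(C)}\Big)^2,
\]
with $e(C)\ge0$. Then $\sqrt{m'}\ge\sqrt m-e$, and so $m'\ge m-2e\sqrt m$. By Cauchy--Schwarz,
\begin{equation}\label{eq:one}
\sum_C m'(C)\ge\sum_C m(C)-2\Big(\sum_C e(C)^2\Big)^{1/2}.
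\end{equation}
By~\eqref{eq:hel}, the mean of the subtracted term over $y_0$ and $u$ is at most $2\sqrt{20\ell K_j}\le9\sqrt{\ell K_j}$.

Next we pass from $C$ to the values $C'\subseteq C$ of $C_u$. Let $\phi_y(C)$ be one that maximizes $p_u^y(C')$. Put
\[
\eta_y(C)=q_u^y(C)-p_u^y(\phi_y(C)),\qquad
\theta_y(C)=\sum_{C'\subseteq C}\Big(\sqrt{p_u^y(C')}-\sqrt{p_u^{y+1}(C')}\Big)^2.
\]
We claim that
\begin{equation}\label{eq:two}
\sum_{C'\subseteq C}\min_y p_u^y(C')\ge m'(C)-2\sum_y\big(\eta_y(C)+\theta_y(C)\big).
\end{equation}
If $\phi_y(C)$ does not depend on $y$, that subcluster alone contributes at least $m'(C)-\sum_y\eta_y(C)$. Otherwise there are consecutive indices with $C'=\phi_y(C)\ne\phi_{y+1}(C)$. Then $p_u^{y+1}(C')\le\eta_{y+1}(C)$, and
\[
m'(C)-\eta_y(C)\le p_u^y(C')\le2p_u^{y+1}(C')+2\theta_y(C)\le2\eta_{y+1}(C)+2\theta_y(C).
\]
In this case the right side of~\eqref{eq:two} is at most zero. This proves the claim.

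Every distribution $p$ satisfies $1-\max p\le-\ln\max p\le H(p)$. Hence $\sum_C\eta_y(C)$ has mean at most $S_j\le K_j$. The sum $\sum_C\theta_y(C)$ equals $\hel(p_u^y,p_u^{y+1})$, which has mean at most $8K_{j+1}$ by~\eqref{eq:hel}. Sum~\eqref{eq:two} over $C$, insert~\eqref{eq:one}, and average over $y_0$ and $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $b$ be the least integer with $4^b>27\beta$, so that $4^b\le108\beta$. Suppose first that $L>b$. For $b\le j<L$, the positions $x$ and $x+4^b$ at depth $j$ have cyclic distance $4^b$. So~\eqref{eq:diam} gives $\omega_j(4^b)=0$. Starting from $\omega_{j-b}(1)$, apply Lemma~\ref{lem:overlap} repeatedly to obtain
\[
1\le\sqrt{8K_{j-b+1}}+\sum_{i=0}^{b-1}\Big(9\sqrt{4^iK_{j-b+i+1}}+10\cdot4^iK_{j-b+i+1}+80\cdot4^iK_{j-b+i+2}\Big).
\]
Average over these $L-b$ values of $j$. By Lemma~\ref{lem:account}, each shifted average of the $K_j$ is at most $\kappa=3F_L/(L-b)$. Jensen's inequality gives
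\[
1\le9\sqrt{4^b\kappa}+30\cdot4^b\kappa,
\]
and therefore $4^b\kappa\ge1/200$. It follows that
\[
F_L\ge\frac{L-b}{600\cdot4^b}\ge\frac{L}{64800\,\beta}-1.
\]
The same inequalities hold trivially when $L\le b$.

Choose a leaf $z$ with $F_z\ge F_L$, and let $i$ be its level. Since $\alpha r=1/10$, the cluster at height $\alpha r$ in this level determines both $X_z$ and $C_z$. Hence
\[
\ln N_i(\alpha r)\ge H(X_z,C_z)\ge\ln Z+F_L.
\]
Substituting $Z=k/3$ and $L=\log_4(k/6)$ completes the proof.
\end{proof}

\section{Lower Bound on the Radius}\label{sec:rad}

Static hierarchies lose only a constant factor in the radius, and Corollary~\ref{cor:dim} loses none. In general metric spaces, however, coherence forces a second trade-off, even when the distortion factor is as large as $k^{o(1)}$.

\begin{theorem}\label{thm:rad}
Let $\alpha,\beta\ge1$ and $\Delta\ge3$ be integers. There are $k$ with $\Delta<k\le\Delta^{28\alpha}$, a number $\delta>0$, and a temporal-sampling admitting a temporal $(k,1,\delta)$-clustering, in which every $(\beta\delta,\beta\delta)$-hierarchy has
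\[
\max_iN_i(\alpha)\ge\frac{k\Delta}{84\alpha^2\beta}\ge\frac{k^{1+1/(28\alpha)}}{84\alpha^2\beta}.
\]
\end{theorem}

\begin{proof}
By~\cite{ES} there is a connected $\Delta$-regular graph with girth at least $8\alpha+20$ and $k\le\Delta^{28\alpha}$ vertices. Regard its edges as segments of length $1$. Let one particle rest at each vertex. For each edge $e$, let one particle move at unit speed along a non-backtracking walk of length $T=2\alpha+5$ whose middle edge is $e$.

The points of the metric space are pairs of a position and a particle. The distance between two pairs is the distance between their positions, raised to at least $1$ if the particles differ. Sample the time interval $[0,T]$ in steps of $\delta=1/(2\beta)$. The resting particles form a temporal $(k,1,\delta)$-clustering. Since $\beta\delta<1$, every label follows one particle, and we keep one label for each. Let $N=\max_iN_i(\alpha)$.

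Consider the times $s/\beta$ for $s=0,\dots,\beta T$. At each of them, give every cluster at height $\alpha+1$ a vertex that is within $\alpha+\frac32$ of all its particles. Let $z_s(a)$ be the vertex given to the cluster of particle $a$. Merge heights change by at most $1$ between consecutive times. So the cluster of $a$ at height $\alpha$ and time $s/\beta$ determines the pair $(z_s(a),z_{s+1}(a))$. For each $s$ there are thus at most $N$ such pairs. Join each pair by a shortest path, which has at most $2\alpha+4$ edges.

We claim that these paths cover all edges. Let $a$ be the particle of an edge $e$. Its paths concatenate to a walk from $z_0(a)$ to $z_{\beta T}(a)$. This walk and the walk of $a$ lie in the ball of radius $4\alpha+9$ about an endpoint of $e$. By the girth bound, this ball induces a tree. The particle starts and ends on opposite sides of $e$ in this tree, at distance $\alpha+2$ from $e$. Its start and end are within $\alpha+\frac32$ of $z_0(a)$ and $z_{\beta T}(a)$, respectively. So these two vertices also lie on opposite sides, and the walk between them uses $e$.

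Counting edges gives $\beta T\cdot N\cdot(2\alpha+4)\ge k\Delta/2$. Finally, $T(2\alpha+4)\le42\alpha^2$.
\end{proof}

Together the three theorems determine the cost of a nearly linear number of clusters. Suppose that we want $k\log^{O(1)}K$ clusters for all $k\le K$. Theorem~\ref{thm:main}, with $\eps=\log\log K/\log K$, achieves this with radius and distortion factors $O(\log K/\log\log K)$. By Theorem~\ref{thm:plane} the distortion factor cannot be of smaller order. If the distortion factor is polylogarithmic, then neither can the radius factor, by Theorem~\ref{thm:rad} with $\Delta$ a large power of $\log K$.

\section{Stability}\label{sec:stab}

In~\cite{DRS2} coherence is obtained by applying a stable rule to each level separately. Our dendrograms also depend on nearby levels. The following observation shows that some such dependence is needed, even for labeled points on a segment.

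\begin{proposition}
Suppose that a pseudo-ultrametric $\mu_x$ on $[\ell]$ depends continuously on $x\in[0,1]^\ell$ and satisfies $\mu_x(a,b)\ge|x_a-x_b|$. Then for every $0\le h<1/2$ there is an $x$ for which $\mu_x$ has $\ell$ clusters at height $h$.
\end{proposition}

\begin{proof}
Fix $h<h'<1/2$. Let $T_s(x)$ replace each coordinate of $x$ by the mean over its cluster at height $s$. Let $T(x)$ be the average of $T_s(x)$ over $s\in[h,h']$. If $s$ is not a value of $\mu_x$, the clusters at height $s$ are constant near $x$. So $T$ is continuous by dominated convergence. Also $\|T(x)-x\|_\infty\le h'$.

Choose $y\in[h',1-h']^\ell$ with distinct coordinates. The map $x\mapsto y+x-T(x)$ sends the cube to itself, so Brouwer's theorem gives an $x$ with $T(x)=y$. Indices in one cluster at height $h$ have equal coordinates in $T(x)$. Hence all these clusters are singletons.
\end{proof}

Any such input is covered by $O(\alpha)$ balls of radius $r=1/(4\alpha)$ about its own points. So for a continuous rule, the number of clusters at height $\alpha r$ has no bound in terms of $k$ and $\alpha$.

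\section*{Conclusion}

We close with some open questions. Our bounds leave a constant factor in the excess exponent. They also leave open whether the factor $\log^2(8k)$ can be removed for all $k$ simultaneously. The instances of Theorem~\ref{thm:plane} have size superpolynomial in $k$, and we do not know whether polynomial size suffices. Last, it would be interesting to find the corresponding trade-offs for the temporal $k$-median and $k$-means objectives of~\cite{DRS1}.

\end{document}
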